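# How many dual certificates does a cone need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dual of a convex cone $\mathcal K\subset\mathbb R^m$ is a hyperbolicity cone, each interior dual vector certifies membership in $\mathcal K$ for a full-dimensional cone of vectors. We study the number $N(\varepsilon)$ of such certificates needed for all vectors at relative distance at least $\varepsilon$ from the boundary. For a polyhedral cone with $n$ generators, $N(\varepsilon)\le(3n)^{6m}$, independently of $\varepsilon$ and of any condition number. Products of a polyhedral and a symmetric cone are the only cones for which $N$ can be bounded. For every other cone, and every choice of hyperbolic barrier, it grows at least like a power of $1/\varepsilon$. For $m\ge3$ the worst possible growth is $\varepsilon^{-(m-2)/2}$, and generic hyperbolic polynomials of degree at least three attain it. As an application, we bound the length of dual certificates of sums of squares from below.

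## 1. Introduction

Consider a proper convex cone $\mathcal K\subset\mathbb R^m$ whose dual $\mathcal C=\mathcal K^*$ is the closed hyperbolicity cone of a form $p$ of degree $\nu$, with $p>0$ on the interior $\mathcal C^\circ$. Let $g$ and $H$ be the gradient and Hessian of $f=-\ln p$. Güler [10] showed that
$$\mathcal P(y):=H(y)\,\mathcal C\subseteq\mathcal K\qquad(y\in\mathcal C^\circ).$$
Accordingly, Lee, Papp and Varga [12] call $y$ an *H-certificate* of $b$ if $b\in\mathcal P(y)$. They show that every $b\in\mathcal K^\circ$ has one, and that interior-point methods can find it.

Checking a certificate takes only a linear solve and a membership test in $\mathcal C$, so it is attractive to compute certificates in advance and reuse them. How many would have to be stored? For small $\varepsilon>0$, put
$$\mathcal K_\varepsilon=\{b\in\mathcal K\mid \operatorname{dist}(b,\operatorname{bd}\mathcal K)\ge\varepsilon\|b\|\},$$
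and let $N(\varepsilon)$ be the least number of cones $\mathcal P(y)$ whose union contains $\mathcal K_\varepsilon$.

Our main result (Theorem 4.1 and Corollary 4.4) is that there are three regimes, up to linear isomorphism.

- For a symmetric cone with its standard barrier, one certificate suffices. No other cone has this property.
- For the product of a polyhedral and a symmetric cone, with its standard barrier, $N(\varepsilon)$ is bounded.
- For every other cone, and every $p$, there is a $\kappa>0$ with $N(\varepsilon)=\Omega(\varepsilon^{-\kappa})$.

Section 2 proves the bound for polyhedral cones. Sections 3 and 4 prove the classification. Section 5 determines the worst-case growth rate, and Section 6 gives an explicit exponent for sums-of-squares (SOS) cones.

**Relation to prior work.** Davis and Papp [5] introduced the cones $\mathcal P(y)$ for weighted SOS polynomials, and [12] extended them to hyperbolicity cones. Both papers estimate $\mathcal P(y)$ from the inside by Dikin ellipsoids, which also underlie the upper bounds on bit size in [6]. Covering by such ellipsoids amounts to covering by balls of the Hilbert metric or by Macbeath regions [2, 3]. We use [2] for our worst-case upper bound. These coverings grow without bound even for the orthant, so they cannot give the first two regimes. We know of no earlier lower bound on the number or length of dual certificates. Lower bounds such as [17] concern the coefficients of primal SOS proofs from particular constraint systems.

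Several ideas come from elsewhere. The geometric means in Section 2 imitate the Nesterov–Todd scaling point [14], and sorting points by scale follows the spirit of layered least squares [19, 1]. It is known that suitable monotonicity of both a barrier and its conjugate forces a cone to be symmetric [15, 20]. The last step of Proposition 3.3 is an instance of this, and the work lies in reaching it from a local, approximate hypothesis. Forms whose conjugate barrier again comes from a form were studied in [7].

**Background: hyperbolic barriers.** Fix $e\in\mathcal C^\circ$. The eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_\nu(x)$ are the roots of $t\mapsto p(x-te)$, so $p(x)=p(e)\prod_i\lambda_i(x)$. We write $\|a\|_y^*=(a^TH(y)^{-1}a)^{1/2}$.

**Proposition 1.1.** *Let $y\in\mathcal C^\circ$.*

1. *[11, 13] For all $z,w\in\mathbb R^m$ there are real symmetric matrices $Z,W$ of order $\nu$ with $p(\alpha y+\beta z+\gamma w)=p(y)\det(\alpha I+\beta Z+\gamma W)$. Then $w^TH(y)z=\operatorname{tr}(ZW)$, and $Z,W\succeq0$ if $z,w\in\mathcal C$.*
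2. *Consequently, even if $\mathcal C$ is not pointed, $H(y)\mathcal C\subseteq\mathcal C^*$, and adding an element of $\mathcal C$ decreases no eigenvalue. By the AM–GM inequality,*
$$p(z)p(w)/p(y)^2\le\big(w^TH(y)z/\nu\big)^\nu\qquad(z,w\in\mathcal C).\tag{1}$$
3. *[10, 18] Each $b\in\mathcal K^\circ$ equals $-g(y_b)$ for a unique $y_b\in\mathcal C^\circ$. We have $b^Ty_b=\nu$, and $y_b$ certifies $b+h$ whenever $\|h\|_{y_b}^*\le1$. Moreover, $\|a\|_y^*\le a^Ty$ for $a\in\mathcal K$, and*
$$a^TH(y)^{-1}a\ge(a^Ty)^2/\nu\qquad(a\in\mathbb R^m).\tag{2}$$
4. *[18] The conjugate $f_*(b)=\ln p(y_b)-\nu$ is a barrier for $\mathcal K$, with Hessian $H(y_b)^{-1}$.*

We also use the following *divisibility principle* [4, §4.5]. Let $U$ be a nonempty relatively open part of the real zero set of an irreducible polynomial, on which its gradient is nonzero. Then this polynomial divides every polynomial vanishing on $U$.

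A cone is *symmetric* if it is homogeneous and self-dual for some inner product. Equivalently, it is the cone of squares of a Euclidean Jordan algebra, and our reference for these is [8]. When $p$ is the Jordan determinant, $\mathcal P(y)=\mathcal K$ for every $y$.

Finally, for any bounded $S\subset\mathcal K$, a sufficiently deep $u\in\mathcal K^\circ$ satisfies
$$S+\varepsilon u\subseteq\mathcal K_\varepsilon\quad\text{for all small }\varepsilon.\tag{3}$$
Implied constants may depend on the cone and the barrier, but never on $y$ or $\varepsilon$.

## 2. A uniform bound for polyhedral cones

**Theorem 2.1.** *Let the proper cone $\mathcal K$ be generated by nonzero vectors $a_1,\dots,a_n\in\mathbb R^m$, and let $p(y)=\prod_ia_i^Ty$. Every compact set $S\subset\mathcal K^\circ$ is covered by at most $(3n)^{6m}$ cones $\mathcal P(y)$. In particular, $N(\varepsilon)\le(3n)^{6m}$.*

*Proof.* Put $\eta=1/(12n^3)$.

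*Step 1: types.* Given $y\in\mathcal C^\circ$, let $s_i=a_i^Ty$, and choose a basis $B$ maximizing $|\det(a_j/s_j)_{j\in B}|$. Write $a_i=\sum_{j\in B}\tau_{ij}a_j$, and define the $n\times m$ matrix $T(y)$ by $T_{ij}=\tau_{ij}s_j/s_i$. Then
$$|T_{ij}|\le1,\qquad T\mathbf 1=\mathbf 1,\qquad\|Th\|\ge\|h\|\ \text{ for all }h.$$
The first property is Cramer's rule, and the last holds because $T$ contains an identity submatrix.

The *type* of $y$ consists of $B$ and the integers $\lfloor T_{ij}/\eta\rfloor$. For fixed $B$, it is determined by the signs of the linear forms $\tau_{ij}s_j-k\eta s_i$, for integers $|k|\le1/\eta$. There are at most $25n^5$ of these. Since $\ell$ linear forms on $\mathbb R^m$ have at most $(2\ell+1)^m$ sign patterns, there are at most $\binom nm(51n^5)^m$ types.

Fix a type, and let $T^0$ be the matrix of one of its members. Use coordinates in which the $a_j$ with $j\in B$ are the unit vectors. Define
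$$\Pi=\{(\xi,\sigma)\in\mathbb R^m\times\mathbb R^n\mid|\tau_{ij}\exp(\xi_j-\sigma_i)-T^0_{ij}|\le\eta\ \text{ for all }i,j\}.$$
Each constraint confines $\xi_j-\sigma_i$ to an interval, so $\Pi$ is a convex polyhedron. It contains $(\ln y,\ln s)$ for every $y$ of the given type.

*Step 2: geometric means are certificates.* Suppose $y_b$ has this type, with corresponding point $(\xi,\sigma)$ and matrix $T$. We claim that, for **any** $(\xi',\sigma')\in\Pi$, the vector $\bar y=\exp((\xi+\xi')/2)$ certifies $b$.

The midpoint of the two pairs is in $\Pi$. Summing its constraints over $j$ gives
$$a_i^T\bar y=\delta_i\exp((\sigma_i+\sigma_i')/2),\qquad|\delta_i-1|\le m\eta.$$
In particular, $\bar y\in\mathcal C^\circ$. Put $G_{ij}=\delta_i^{-2}\tau_{ij}\exp(\xi_j'-\sigma_i')$ and $\Delta=G-T$. Since $|\delta_i^{-2}-1|\le3m\eta\le1/4$, we have $|\Delta_{ij}|\le6m\eta$, and hence $\|\Delta\|\le6n^2\eta=1/(2n)$.

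Write $z=H(\bar y)^{-1}b$ as $z_j=\exp(\xi_j')\zeta_j$. Then $a_i^Tz$ is a positive multiple of $(G\zeta)_i$. Using $H(\bar y)=\sum_ia_ia_i^T/(a_i^T\bar y)^2$ and $b=\sum_ia_i/s_i$, the equation $H(\bar y)z=b$ becomes
$$T^T(G\zeta-\mathbf 1)=0.$$
With $h=\zeta-\mathbf 1$, it follows that $\Delta\zeta=(G\zeta-\mathbf 1)-Th$ is an orthogonal decomposition. Thus $\|h\|\le\|Th\|\le\|\zeta\|/2$, which gives $\|\zeta\|\le2\sqrt m$. Therefore
$$\|G\zeta-\mathbf 1\|\le\|\Delta\zeta\|\le\sqrt m/n\le1.$$
So $G\zeta\ge0$ and $z\in\mathcal C$, as claimed.

*Step 3: few midpoints suffice.* Project $\Pi$ to the $\xi$ coordinates and intersect with a box containing $\ln y_b$ for all $b\in S$. Call the resulting compact convex set $D$. Let $\xi_0$ be its centroid and $D_0=D-\xi_0$, so that $-D_0\subseteq mD_0$.

Choose a maximal family of points $\xi_\alpha\in D$ for which the sets $\xi_\alpha+D_0/(m+1)$ are disjoint. Comparing volumes in the affine hull of $D$ shows that there are at most $(m+2)^m$ of them. By maximality, each $\xi\in D$ has an $\alpha$ with
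$$\xi_\alpha-\xi\in(D_0-D_0)/(m+1)\subseteq D_0.$$
We may therefore take $\xi'=\xi_0+\xi_\alpha-\xi$ in Step 2. The resulting certificate $\exp((\xi_0+\xi_\alpha)/2)$ depends only on $\alpha$.

Summing over types, we have used at most $\binom nm(m+2)^m(51n^5)^m\le(459n^6)^m\le(3n)^{6m}$ certificates. ∎

The exponent cannot be sublinear in $m$.

**Example 2.2.** Let the $a_i$ be the extreme generators of the cone over a simplicial polytope with $\phi$ facets, and suppose $N(\varepsilon)\le N_0$ for all $\varepsilon$. For a facet with vertex set $B$, the only nonnegative solution of $\sum_ix_ia_i=b_B:=\sum_{j\in B}a_j$ is the indicator vector $\mathbf 1_B$.

By (3), along a sequence $\varepsilon\to0$, a single $y$ (depending on $\varepsilon$) certifies $b_B+\varepsilon u$ for a fixed set of at least $\phi/N_0$ facets. The nonnegative solutions $x_i=a_i^TH(y)^{-1}b/(a_i^Ty)^2$ of these systems lie in a common $m$-dimensional subspace, and they converge to the vectors $\mathbf 1_B$. A limit of these subspaces contains at most $2^m$ zero-one vectors, so $N_0\ge2^{-m}\phi$. For cyclic polytopes and fixed $m$, this is of order $n^{\lfloor(m-1)/2\rfloor}$.

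## 3. Limits of certified cones

The certificates in Theorem 2.1 may approach the boundary of $\mathcal C$ as $\varepsilon\to0$. A lower bound must account for all such degenerations.

**Definition 3.1.** A sequence $(y_k)$ in $\mathcal C^\circ$ *reaches* $b$ if $\operatorname{dist}(b,\mathcal P(y_k))\to0$. It reaches a set if it reaches each of its points. We say that $N$ *grows slowly* if there is no $\kappa>0$ with $N(\varepsilon)=\Omega(\varepsilon^{-\kappa})$.

The vectors reached by a sequence form a closed convex cone $P\subseteq\mathcal K$. If $b_0\in P^\circ$, then a fixed ball about $b_0$ lies in $\mathcal P(y_k)$ for all large $k$, as one sees by approximating the vertices of a simplex around $b_0$.

**Lemma 3.2.** *Suppose $N$ grows slowly. Let $\varphi:D\to\mathcal K$ be a continuous semialgebraic map on a compact cube $D\subset\mathbb R^r$. Then some sequence reaches $\varphi(D')$ for some open ball $D'\subset D$.*

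*Proof.* Choose $u$ as in (3) for $\varphi(D)$, and let
$$S(y,\varepsilon)=\{t\in D\mid\varphi(t)+\varepsilon u\in\mathcal P(y)\}.$$
This is a semialgebraic family. Let $\rho(\varepsilon)\ge0$ be the supremum, over all $y$, of the radii of balls contained in $S(y,\varepsilon)$. If $\rho(\varepsilon)\not\to0$, a convergent sequence of such balls proves the lemma.

Otherwise, since $\rho$ is semialgebraic, there is a $\kappa>0$ with $\rho(\varepsilon)<\varepsilon^\kappa$ for small $\varepsilon$. Every point of $S(y,\varepsilon)$ is then within $\varepsilon^\kappa$ of the boundary of this set. The boundary lies in the zero set of a nonzero polynomial whose degree is bounded independently of $y$ and $\varepsilon$. Within a fixed cube, the $\delta$-neighborhood of such a zero set has volume $O(\delta)$ [21].

Hence $\operatorname{vol}S(y,\varepsilon)=O(\varepsilon^\kappa)$. As $N(\varepsilon)$ of these sets cover $D$, this contradicts slow growth. ∎

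For irreducible $p$, reaching even a small patch of the normals of $\mathcal C$ determines the structure of the whole cone.

**Proposition 3.3.** *Let $p$ be irreducible of degree $\nu\ge2$, and let $U\subset\operatorname{bd}\mathcal C$ be nonempty and relatively open, with $\nabla p\ne0$ on $U$. If a sequence $(y_k)$ reaches $\nabla p(U)$, then $\mathcal C$ is symmetric and $p$ is a scalar multiple of its Jordan determinant.*

*Proof.* If $h\perp\nabla p(U)$, the divisibility principle gives $h^T\nabla p\equiv0$, so $h=0$ because $\mathcal C$ is pointed. Thus the reached cone $P$ has an interior point $b_0$. We may assume that every $\mathcal P(y_k)$ contains the closed ball of radius $\delta>0$ about $b_0$.

The forms
$$q_k(b)=p\big(H(y_k)^{-1}b\big)/p(y_k)^2$$
are hyperbolic with respect to $b_0$. By (1) with $w=e$, they are uniformly bounded on that ball. A subsequence converges to a form $q$, and (1) gives
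$$0\le q(b)p(w)\le(b^Tw/\nu)^\nu\qquad(b\in P,\ w\in\mathcal C).\tag{4}$$

*Step 1: $q(b_0)>0$.* Let $y=y_k$ and $z=H(y)^{-1}b_0$. Take $a\in\mathcal K$ with $a^Te=1$. Since $b_0-\delta a/\|a\|\in\mathcal P(y)$, inequality (2) yields
$$a^Tz\ge\frac{\delta}{\|a\|}\,a^TH(y)^{-1}a\ge c\,(a^Ty)^2\ge c\,a^T(2ty-t^2e)$$
for all $t>0$, with $c>0$ independent of $a$ and $k$. Hence $z-c(2ty-t^2e)\in\mathcal C$, and so $\lambda_i(z)\ge c(2t\lambda_i(y)-t^2)$.

Taking $t=\lambda_i(y)$ gives $\lambda_i(z)\ge c\lambda_i(y)^2$. Multiplying over $i$ gives $q_k(b_0)\ge c^\nu/p(e)$. Thus $q(b_0)>0$, and by continuity of roots $q$ is hyperbolic with respect to $b_0$.

*Step 2: $q$ gives the conjugate barrier.* Let $w\in U$, $v=\nabla p(w)$ and $b\in P$. Apply (4) to $v+tb$ and $w+te$. Since $v^Tw=0$ and $p(w+te)=t\,v^Te+O(t^2)$ with $v^Te>0$, we get $q(v+tb)=O(t^{\nu-1})$ as $t\downarrow0$. As $P$ has interior, $q$ vanishes to order at least $\nu-1$ at $v$.

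The polynomial $q(\nabla p(\cdot))$ therefore vanishes to that order at each point of $U$. Repeated use of the divisibility principle shows that $p^{\nu-1}$ divides it. Comparing degrees, $q(\nabla p)=c_0p^{\nu-1}$ for a constant $c_0$. Since $-g=\nabla p/p$, this says
$$q(b)=c_0/p(y_b)\qquad(b\in\mathcal K^\circ),$$
and $c_0>0$ by Step 1. So $-\ln q$ equals $f_*$ up to an additive constant.

*Step 3: symmetry.* By Step 2, $q$ is positive on $\mathcal K^\circ$ and zero on $\operatorname{bd}\mathcal K$, so $\mathcal K$ is its hyperbolicity cone. Parts 2 and 4 of Proposition 1.1 now give $H(y)^{-1}\mathcal K\subseteq\mathcal C$. Thus $H(y)\mathcal C=\mathcal K$ for every $y$.

In particular, $\mathcal C$ is self-dual for the inner product defined by $H(e)$, and each $H(e)^{-1}H(y)$ is an automorphism of $\mathcal C$. The map $y\mapsto H(e)^{-1}H(y)e$ has derivative $-2I$ at $e$, so the orbit of $e$ is open. Since $e$ is arbitrary and $\mathcal C^\circ$ is connected, $\mathcal C$ is homogeneous.

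Finally, the determinant of each simple summand of the Jordan algebra is irreducible, and it divides $p$ by the divisibility principle. As $p$ is irreducible, there is only one summand, and $p$ is a multiple of its determinant. ∎

## 4. Cones that need few certificates

**Theorem 4.1 (Classification Theorem).**

1. *Let $\mathcal K$ be the product of a symmetric cone and a polyhedral cone of dimension $m_0$ with $n$ generators. Let $p$ be the product of the Jordan determinant and the $n$ linear forms. Then $N(\varepsilon)\le(3n)^{6m_0}$, where the bound is read as $1$ if $m_0=0$.*
2. *If $\mathcal K$ is not linearly isomorphic to such a product (either factor may be trivial), then for every hyperbolic form $p$ with cone $\mathcal K^*$ there is a $\kappa>0$ such that $N(\varepsilon)=\Omega(\varepsilon^{-\kappa})$.*

Part 1 follows from Theorem 2.1, because the Hessian is block diagonal. For part 2, we first show that slow growth makes every relevant factor of $p$ a Jordan determinant. We then show that the nonlinear ones split off. We may assume $m\ge3$.

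We use one elementary observation twice.

> **(S)** Let $K$ be closed and convex, $x\notin K$, $O\subseteq K^\circ$ nonempty and open, and $D$ dense in $\operatorname{bd}K$. Some segment from $x$ to $O$ passes through a point of $D$, and every supporting half-space at that point excludes $x$.

Indeed, the boundary points lying on such segments form a nonempty relatively open set.

Write $p=\prod_jp_j^{\mu_j}$, with pairwise nonproportional irreducible factors that are positive on $\mathcal C^\circ$. Let $\mathcal C_j\supseteq\mathcal C$ be the closed hyperbolicity cone of $p_j$. Its lineality space $L_j$ consists of the directions along which $p_j$ is invariant [9]. The cone $\mathcal K_j=\mathcal C_j^*\subseteq\mathcal K$ spans $E_j=L_j^\perp$. If $H_j$ is the Hessian of $-\ln p_j$, then
$$H=\sum_j\mu_jH_j,\qquad H_j(y)\mathcal C\subseteq\mathcal K_j.$$
Define
$$U_j=\{w\in\operatorname{bd}\mathcal C\mid p_j(w)=0,\ \nabla p_j(w)\ne0,\ p_l(w)>0\text{ for }l\ne j\},$$
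and call $j$ *essential* if $U_j\neq\emptyset$.

The singular points of $\{\prod_jp_j=0\}$ form a set of dimension at most $m-2$, so $\bigcup_jU_j$ is dense in $\operatorname{bd}\mathcal C$. By (S), $\mathcal C$ is the intersection of the essential $\mathcal C_j$. Equivalently, $\mathcal K$ is the closure of the sum of the essential $\mathcal K_j$. By the divisibility principle, the values of $\nabla p_j$ on any nonempty open part of $U_j$ span $E_j$.

A point $w\in U_j$ is orthogonal to $\nabla p_j(w)$ and interior to $\mathcal C_l$ for $l\ne j$. Pairing with $w$ therefore gives
$$a_{l,k}\in\mathcal K_l,\quad\sum_la_{l,k}\to\nabla p_j(w)\quad\Longrightarrow\quad a_{l,k}\to0\ \text{ for all }l\ne j.\tag{5}$$

**Lemma 4.2.** *If $N$ grows slowly and $j$ is essential, there is a linear surjection $\Lambda$ onto a Euclidean Jordan algebra $V$, with kernel $L_j$, such that $\Lambda\mathcal C_j$ is the cone of squares $V_+$ and $p_j$ is a multiple of $\det\circ\Lambda$.*

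*Proof.* This is trivial if $p_j$ is linear. Otherwise, write a part of $U_j$ as a graph over a cube and apply Lemma 3.2 to $\nabla p_j$. We obtain a sequence $(y_k)$ that reaches $\nabla p_j(w)$ for all $w$ in an open part of $U_j$.

If $z_k\in\mathcal C$ and $H(y_k)z_k\to\nabla p_j(w)$, then $\mu_jH_j(y_k)z_k\to\nabla p_j(w)$ by (5). So Proposition 3.3 applies to $p_j$ on $\mathbb R^m/L_j$. ∎

The next lemma says that, along a curved part of $\operatorname{bd}\mathcal K$, a factor that is involved at all must contribute a definite share. The constant does not depend on how small the reached part is.

**Lemma 4.3.** *Let $\Gamma$ be a connected, smooth, relatively open part of $\operatorname{bd}\mathcal K$ that lies in no hyperplane and is reached by $(y_k)$. Let $F$ be the span of its normals and $\pi_F$ the orthogonal projection onto $F$. Suppose that $p_j$ has the form in Lemma 4.2 and $F\not\subseteq L_j$. Then every $b\in\Gamma$ has a decomposition*
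$$b=b'+b'',\qquad b'\in\mathcal K_j,\quad b''\in\mathcal K,\quad\|b'\|\ge\|\pi_Fb\|/\nu.\tag{6}$$

*Proof.* Put $R_k=\mu_jH_j(y_k)H(y_k)^{-1}$. For $b\in\mathcal P(y_k)$ we have $R_kb\in\mathcal K_j$ and $b-R_kb\in\mathcal K$. The reached cone $P$ has interior and $\mathcal K$ is pointed, so the $R_k$ are bounded. Passing to a subsequence, $R_k\to R$, where $RP\subseteq\mathcal K_j$ and $(I-R)P\subseteq\mathcal K$.

Let $w(b)\in\mathcal C$ be the unit inner normal at $b\in\Gamma$. The functional $R^Tw(b)$ is nonnegative on $\Gamma$. It vanishes at $b$, since $0\le w(b)^TRb\le w(b)^Tb=0$. It is therefore a multiple $\theta(b)w(b)$ of the normal.

The function $\theta$ is continuous and its values are eigenvalues of $R$, so it is constant. Thus $R^T=\theta I$ on $F$, that is, $\pi_FR=\theta\pi_F$. It remains to prove $\theta\ge1/\nu$, since then $b'=Rb$ satisfies (6).

Choose an inner normal $w$ with $W=\Lambda w\ne0$. Then $W\in V_+$. Equip $V$ with the trace inner product, and let $Q$ denote the quadratic representation. With $Y_k=\Lambda y_k$, we have $H_j(y_k)=\Lambda^TQ(Y_k)^{-1}\Lambda$. (For symmetric matrices, $Q(Y)X=YXY$.)

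Write $Y_k=\sum_s\lambda_{s,k}c_{s,k}$ in a Jordan frame, with eigenvalues in decreasing order. Pass to a subsequence along which $c_{s,k}\to c_s$ for all $s$. Let $i$ be the largest index with $\langle W,c_i\rangle>0$, and set
$$W_k=Q(c_{1,k}+\dots+c_{i,k})W,\qquad X_k=Q(Y_k)^{-1}W_k,\qquad\sigma_k=\langle X_k,W_k\rangle.$$
Then $W_k\in V_+$. Also $W_k\to W$, because an element of $V_+$ orthogonal to all $c_s$ with $s>i$ is fixed by $Q(c_1+\dots+c_i)$.

The operator $Q(Y_k)^{-1}$ multiplies the $(s,t)$ Peirce component by $1/(\lambda_{s,k}\lambda_{t,k})$, and $W_k$ has components only for $s,t\le i$. Hence
$$\|X_k\|\le\lambda_{i,k}^{-2}\|W\|,\qquad\sigma_k\ge\lambda_{i,k}^{-2}\langle W,c_{i,k}\rangle^2,$$
so $X_k/\sigma_k$ is bounded for large $k$. Moreover, $\widetilde W_k=Q(Y_k^{-1/2})W_k$ lies in $V_+$, which gives
$$\langle X_k,Y_k\rangle^2=(\operatorname{tr}\widetilde W_k)^2\ge\operatorname{tr}(\widetilde W_k^2)=\sigma_k.$$

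As $\Lambda$ is surjective, we can write $W_k=\Lambda w_k$ with $w_k\to w$. Let $a_k=H_j(y_k)w_k=\Lambda^TX_k$. By (2),
$$a_k^TR_k^Tw_k=\mu_j\,a_k^TH(y_k)^{-1}a_k\ge\langle X_k,Y_k\rangle^2/\nu\ge\sigma_k/\nu.$$
Now $a_k/\sigma_k$ is bounded, $a_k^Tw_k=\sigma_k$, and $R_k^Tw_k-\theta w_k\to0$. Dividing by $\sigma_k$ and taking the limit gives $\theta\ge1/\nu$. ∎

*Proof of Theorem 4.1, part 2.* Suppose that $N$ grows slowly. By semialgebraic stratification [4, §9.1], there are finitely many connected, analytic, semialgebraic hypersurfaces $\Gamma_i$, relatively open in $\operatorname{bd}\mathcal K$, whose union is dense there. Let $F_i$ be the span of the normals of $\Gamma_i$. By analyticity, the normals of any nonempty open part of $\Gamma_i$ have the same span.

We claim that if $j$ is essential and $F_i\not\subseteq L_j$, then (6) holds, with $F=F_i$, for every $b\in\operatorname{cl}\Gamma_i$. If $\dim F_i=1$, then $\pi_{F_i}b=0$ and we take $b'=0$. Otherwise, Lemma 3.2 provides a reached connected open piece inside every open part of $\Gamma_i$. Lemmas 4.2 and 4.3 give (6) on a dense subset of $\Gamma_i$. It extends to the closure because pointedness of $\mathcal K$ keeps $b'$ bounded.

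Fix an essential $l$ with $\deg p_l\ge2$, and let $L'$ be the intersection of the $L_j$ over all other essential $j$. For $h\notin L_l$, the nonzero polynomial $h^T\nabla p_l$ cannot vanish on an open part of $U_l$. So for all $w$ in a nonempty open set $U\subseteq U_l$, the vector $v=\nabla p_l(w)$ satisfies
$$\pi_{F_i}v\ne0\quad\text{whenever }F_i\not\subseteq L_l.$$

Fix such a $w$, and let $I=\{i\mid v\in\operatorname{cl}\Gamma_i\}$. Each $F_i$ with $i\in I$ is contained in $L_l$ or in $L'$. Otherwise the claim would give $v=b'+b''$ with $b''\in\mathcal K$ and $0\ne b'\in\mathcal K_j$ for some $j\ne l$. Since $w\in\mathcal C_j^\circ$, we would have $0=w^Tv\ge w^Tb'>0$.

Next we show that $w\in\sum_{i\in I}F_i$. Let $h$ be orthogonal to this sum. Suppose $v+th\notin\mathcal K$ for a sufficiently small $|t|$. Applying (S) with $O$ close to $v$ gives an inner normal of some $\Gamma_i$, $i\in I$, that is negative on $v+th$. This is impossible, since that normal is orthogonal to $h$ and nonnegative on $v$. So $v\pm th\in\mathcal K$ for small $t$, and pairing with $w$ gives $w^Th=0$.

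We conclude that $U\subseteq L_l+L'$. By the divisibility principle, $U$ lies in no hyperplane, so $L_l+L'=\mathbb R^m$. Taking orthogonal complements, $E_l$ meets the sum of the other essential $E_j$ only in $0$.

This holds for every nonlinear essential factor. Hence $\mathcal K$ is the direct sum of the corresponding cones $\mathcal K_l$, which are symmetric, and of the polyhedral cone generated by the essential linear factors. ∎

The next result shows that the list in Theorem 2.1 must depend on $\varepsilon$ unless the cone is simplicial, although its length does not.

**Corollary 4.4.** *If $N(\varepsilon)=1$ for all small $\varepsilon$, or if finitely many cones $\mathcal P(y)$ cover all of $\mathcal K^\circ$, then $\mathcal K$ is symmetric.*

*Proof.* By Lemma 4.2, it suffices to show that the sum of the essential $E_j$ is direct.

In the first case, one sequence reaches all of $\mathcal K$. As in Lemma 4.3, we may assume that $\mu_jH_j(y_k)H(y_k)^{-1}$ converges for each $j$. By (5), for essential $j$ the limit is the identity on $E_j$ and zero on every other essential $E_l$. So the sum is direct.

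In the second case, the finitely many closed cones cover $\mathcal K$. For each essential $j$, one of them, say $\mathcal P(y)$, contains the values of $\nabla p_j$ on an open part of $U_j$. By (5), $H_l(y)H(y)^{-1}E_j=0$ for $l\ne j$. The range of $H_l(y)$ is $E_l$, so $E_j$ is orthogonal to all other $E_l$ in the inner product defined by $H(y)^{-1}$. Again the sum is direct. ∎

## 5. The worst-case growth rate

Call $p$ *strictly hyperbolic* if every $x\notin\mathbb Re$ has distinct eigenvalues. Such forms are open and dense among the hyperbolic forms of a given degree [16].

**Theorem 5.1.** *Let $m\ge3$. Then $N(\varepsilon)=O(\varepsilon^{-(m-2)/2})$. If $p$ is strictly hyperbolic and $\nu\ge3$, then $N(\varepsilon)=\Theta(\varepsilon^{-(m-2)/2})$.*

*Proof.* We use the following theorem of Arya, da Fonseca and Mount [2]. A convex body $D\subset\mathbb R^k$, $k\ge2$, with centroid $0$ can be covered by $O(\varepsilon^{-(k-1)/2})$ convex bodies $b_0+S$ with $S=-S$ and $b_0+2S\subseteq(1+\varepsilon)D$.

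Apply this to a slightly shrunken copy of the base $\{b\in\mathcal K\mid e^Tb=1\}$. It covers the base of $\mathcal K_\varepsilon$ by $O(\varepsilon^{-(m-2)/2})$ such bodies with $b_0+2S\subseteq\mathcal K$. For $b\in b_0+S$ and $h\in S$ we have $b\pm h\in\mathcal K$, so
$$\|h\|_{y_b}^*\le\tfrac12\big(\|b+h\|_{y_b}^*+\|b-h\|_{y_b}^*\big)\le b^Ty_b=\nu.$$
Thus $y_b$ certifies $b+S/\nu$. At most $(2\nu+1)^{m-1}$ such sets are needed to cover $b_0+S$, which proves the upper bound.

Now let $p$ be strictly hyperbolic with $\nu\ge3$. By compactness, $\lambda_2(x)\ge\lambda_{\nu-1}(x)\ge c\|x\|$ on $\mathcal C$ for some $c>0$. Scale $y$ so that $\lambda_1(y)=1$, and hence $e-y\in\mathcal C$. Proposition 1.1(1), applied to $e,y,x$, shows that the eigenvalues of any $x\in\mathcal C$ relative to $y$ are at least those relative to $e$. Applying it to $y,z,w$ then gives
$$w^TH(y)z=\operatorname{tr}(ZW)\ge\lambda_2(Z)\lambda_{\nu-1}(W)\ge c^2\|z\|\|w\|\qquad(z,w\in\mathcal C).$$

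Let $b\in\operatorname{bd}\mathcal K$ be a unit vector with $b+\varepsilon u=H(y)z$ and $z\in\mathcal C$, where $u$ is as in (3). Taking a unit vector $w\in\mathcal C$ orthogonal to $b$, we find $\|z\|=O(\varepsilon)$. For small $\varepsilon$ this forces $\delta:=\lambda_\nu(y)<1/2$, because otherwise $H(y)$ is bounded.

The point $w_0=y-\delta e$ then lies in a fixed compact subset of $\operatorname{bd}\mathcal C\setminus\{0\}$. The vector $H(y)w_0\in\mathcal K$ is bounded, since
$$e^TH(y)w_0=\sum_{i<\nu}\frac{\lambda_i(y)-\delta}{\lambda_i(y)^2}=O(1).$$
Consequently $w_0^Tb\le w_0^TH(y)z=O(\varepsilon)$.

Since $\operatorname{bd}\mathcal C\setminus\{0\}$ is smooth, $\mathcal C$ contains the ball with center $w_0+\rho b_0$ and a fixed radius $\rho>0$, where $b_0$ is the unit inner normal at $w_0$. As $b$ is nonnegative on this ball,
$$w_0^Tb\ge\rho(1-b_0^Tb)=\rho\|b-b_0\|^2/2.$$
So all the vectors $b$ served by a given $y$ lie within $O(\sqrt\varepsilon)$ of one point. The unit vectors in $\operatorname{bd}\mathcal K$ form a Lipschitz manifold of dimension $m-2$, and covering it takes $\Omega(\varepsilon^{-(m-2)/2})$ balls of that radius. ∎

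## 6. Application to polynomial optimization

Theorem 2.1 applies to the proper polyhedral cones of nonnegative polynomials considered in [12], such as the DSOS cone. A certificate for such a cone can be named by its position in a precomputed list. This takes $O(m\log n)$ bits for $n$ generators, whatever $\varepsilon$ is. SOS cones behave differently.

Let $\Sigma_{n,d}$ be the cone of sums of squares of $n$-variate polynomials of degree at most $d$. Put $M=\binom{n+d}n$ and $m=\binom{n+2d}n$. Let $A:\mathbb S^M\to\mathbb R^m$ send a Gram matrix to its polynomial, and take $p(y)=\det A^*(y)$.

**Theorem 6.1.** *Let $r$ be the largest integer with $r(r+1)/2\le m$. For $\mathcal K=\Sigma_{n,d}$,*
$$N(\varepsilon)=\Omega\big(\varepsilon^{-(M-r)/2}\big).$$

The exponent exceeds $(M-\sqrt{2m})/2$. It is positive whenever $d\ge2$, since $A$ then has a kernel.

*Proof.* Let $q_0=\prod_{j=1}^d(x_1-j)$. The only polynomials of degree at most $d$ vanishing on its real zeros are its scalar multiples. So $M-1$ of these zeros have linearly independent monomial vectors $m_d(\xi_i)\in\mathbb R^M$. The zeros are regular, so they extend to continuously varying zeros $\xi_i(q)$ of all $q$ in a small closed ball $D$ about $q_0$. The matrix
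$$W_q=\sum_im_d(\xi_i(q))\,m_d(\xi_i(q))^T$$
has $M-1$ eigenvalues bounded away from zero, uniformly on $D$.

Choose $u$ as in (3) for $\{q^2\mid q\in D\}$. If $X\succeq0$ and $A(X)=q^2+\varepsilon u$, then $\operatorname{tr}(W_qX)=O(\varepsilon)$. Hence $\lambda_2(X)=O(\varepsilon)$, and $X=\tilde q\tilde q^T+O(\varepsilon)$ for some $\tilde q$. Applying $A$ gives $(\tilde q-q)(\tilde q+q)=O(\varepsilon)$. In bounded degree, the norm of a product is comparable to the product of the norms. So $\tilde q=\pm q+O(\varepsilon)$, and
$$X=qq^T+O(\varepsilon).\tag{7}$$

Fix $y$ and let $Y=A^*(y)$. For $b\in\mathcal P(y)$, the reconstruction formula of [5, 12] gives the positive semidefinite Gram matrix $Y^{-1}A^*(H(y)^{-1}b)Y^{-1}$. All these matrices lie in one $m$-dimensional subspace $L\subseteq\mathbb S^M$. Let
$$S=\{q\in D\mid q^2+\varepsilon u\in\mathcal P(y)\}.$$
By (7), $q^TZq=O(\varepsilon)$ on $S$ for every $Z\perp L$ of spectral norm one.

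For $i=1,\dots,M-r$, we choose a matrix $Z_i$ and a unit vector $v_i$ inductively. The subspace $\{v_1,\dots,v_{i-1}\}^\perp$ has dimension at least $r+1$, so the symmetric matrices with range in it form a space of dimension greater than $m$. Choose among them a $Z_i\perp L$ of spectral norm one, and let $v_i$ be a unit eigenvector with eigenvalue $\pm1$.

Complete the $v_i$ to an orthonormal basis, with coordinates $t_1,\dots,t_M$. On $S$ we have
$$\pm t_i^2+\psi_i(t_{i+1},\dots,t_M)=O(\varepsilon)\qquad(i=1,\dots,M-r)$$
for certain quadratic forms $\psi_i$. Given the later coordinates, this confines $t_i$ to a set of length $O(\sqrt\varepsilon)$. Integrating over $t_1,t_2,\dots$ in turn gives $\operatorname{vol}S=O(\varepsilon^{(M-r)/2})$. Since $N(\varepsilon)$ such sets cover $D$, the theorem follows. ∎

There are fewer than $2^{\ell+1}$ binary strings of length at most $\ell$. So under any encoding of dual vectors, some polynomial in $\mathcal K_\varepsilon$ has only H-certificates of length at least
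$$\tfrac12(M-r)\log_2(1/\varepsilon)-O(1).$$
We have $M\ge2^{-n}m$. For fixed $n$ and large $d$, Theorems 5.1 and 6.1 therefore show that the optimal coefficient of $\log(1/\varepsilon)$ is of order $m$.

## 7. Discussion

Dual certificates can be reused with no dependence of their number on the accuracy exactly for products of polyhedral and symmetric cones. For generic hyperbolicity cones of degree at least three, the full cones $\mathcal P(y)$ save only a constant factor over the Dikin ellipsoids they contain.

The bounded regime is specific to H-certificates. The B-certificates of [12] use $B(y)=H(y)+g(y)g(y)^T$ in place of $H(y)$. Put $t(z)=-g(y)^Tz$, and recall that $z^TH(y)z\le t(z)^2$ on $\mathcal C$. Splitting off the components along $y$ in the local inner product gives
$$\tfrac2\nu\,t(w)t(z)\le w^TB(y)z\le2\,t(w)t(z)\qquad(w,z\in\mathcal C).$$
For fixed nonzero $w\in\operatorname{bd}\mathcal C$, the ratio $w^Tb/e^Tb$ thus varies by a factor of at most $\nu^2$ on $B(y)\mathcal C$. Every cone of dimension at least two, including the orthant, therefore needs $\Omega(\log(1/\varepsilon))$ B-certificates.

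The exponent $\kappa$ in Theorem 4.1 comes from semialgebraic geometry and is not explicit. We do not know whether it can always be taken to be $1/2$, its value for strictly hyperbolic ternary cubics. The exact exponent for $\Sigma_{n,d}$ also remains open.
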